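# A Regression Proof That Gaussian Covariation Schemes Are Model-Preserving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changing one covariance of a Gaussian vector usually destroys its conditional independences. Görgen and Leonelli showed that these survive when certain other covariances are multiplied by the same factor. Their proof, and a shorter one by Leonelli, both translate conditional independence into the vanishing of minors. We show that this translation can be skipped. Conditional independence means that a system of regression equations has a solution, and each covariation scheme multiplies some of those equations by a number, so the old solution still works. The proof starts from the definition of conditional independence and needs no matrix inverse, Schur complement or determinant identity. It covers all cases of the original theorem at once, including singular covariance matrices.

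## 1. Introduction

The parameters of a fitted statistical model are never known exactly, so an analyst needs to know how far the conclusions move when they are changed. For Gaussian Bayesian networks this has traditionally been studied by perturbing means and covariances and measuring the effect on the distribution (Castillo and Kjærulff, 2003; Gómez-Villegas et al., 2007). The perturbed distribution, however, may violate the conditional independences that the network displays.

Görgen and Leonelli (2020) avoid this problem by *covariation*: when one covariance is multiplied by a factor $\delta$, so are some others. Their main theorem says that total, partial, and suitable row-based and column-based covariations preserve a conditional independence model. They describe the model by vanishing minors, following Drton et al. (2009). They then expand these minors by the Leibniz formula and by repeated Laplace expansions, with cases according to the position of the varied entry.

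The simplest earlier proof known to us is that of Leonelli (2026, Section 3.1), who works with positive definite matrices. On the relevant block each scheme is a Schur multiplier of rank one. It therefore acts through diagonal matrices on the left and right, and vanishing minors stay zero. That paper also proves a converse, which we do not address. In both proofs, all the probabilistic content lies in the cited criterion on minors. The proof of that criterion uses the conditional covariance formula and the rank identity for Schur complements (see Sullivant, 2008).

Below we work with regression equations instead, and neither use nor reprove that criterion. The link between regression and Gaussian conditional independence is classical (see for instance Lauritzen, 1996; Marchetti and Wermuth, 2009). So is the treatment of singular distributions by solving normal equations (Harris and Helvig, 1965). The fact that the schemes rescale whole rows or columns appears in both earlier proofs. Our contribution is to observe that the regression coefficients do not change, so that the same coefficients certify conditional independence before and after the covariation.

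## 2. Conditional Independence and Gaussian Regression

We first fix the two descriptions of the model that occur in the theorem, and then give the regression equations.

### 2.1 Gaussian Conditional Independence Models

Let $Y=(Y_k)_{k\in[n]}$, where $[n]=\{1,\dots,n\}$, be Gaussian with positive semidefinite covariance matrix $\Sigma=(\sigma_{kl})$. The mean plays no role and is taken to be zero. We write $Y_P$ for a subvector, $\Sigma_{P,Q}$ for a submatrix and $\Sigma_{k,Q}$ for a single row of it.

Fix disjoint sets $A,B,C\subseteq[n]$. The statement $A\perp\!\!\!\perp B\mid C$ means that the conditional distribution of $Y_B$ given $Y_{A\cup C}$ is almost surely its conditional distribution given $Y_C$. This relation is symmetric in $A$ and $B$. When densities exist, it is the usual factorization of the conditional density (Dawid, 1979).

Two sets of positive semidefinite matrices are attached to the statement:

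- $\mathcal M$ consists of those $\Sigma$ for which $A\perp\!\!\!\perp B\mid C$ holds;
- $\mathcal A$ consists of those $\Sigma$ for which every minor of order $\#C+1$ of $\Sigma_{A\cup C,B\cup C}$ is zero.

Görgen and Leonelli (2020) use $\mathcal A$ as the parameter set of the model. The two sets contain the same positive definite matrices (Drton et al., 2009, Proposition 3.1.13), but they can differ on singular ones. We therefore prove the theorem for both, without using any relation between them.

**Example 1.** Take $A=\{1\}$, $B=\{3\}$ and $C=\{2\}$. Then $\mathcal A$ is defined by $\sigma_{12}\sigma_{23}=\sigma_{13}\sigma_{22}$. If $Y_2=0$ and $Y_1=Y_3$ is standard normal, the covariance matrix lies in $\mathcal A$ but not in $\mathcal M$.

### 2.2 Regression Equations

**Lemma 1.** *A positive semidefinite matrix $\Sigma$ belongs to $\mathcal M$ if and only if some matrix $\beta\in\mathbb R^{C\times B}$ satisfies*

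$$
\Sigma_{k,B}=\Sigma_{k,C}\,\beta\qquad\text{for all }k\in A\cup C. \tag{1}
$$

For $C=\emptyset$ the right-hand side is zero. The lemma says that $Y_B$ is a linear function of $Y_C$ plus noise independent of $Y_{A\cup C}$. This is a standard fact, and Appendix A.1 proves it to keep the paper self-contained.

**Example 2 (Example 1 continued).** Here $\beta$ is a number, and (1) reads $\sigma_{13}=\sigma_{12}\beta$ and $\sigma_{23}=\sigma_{22}\beta$. Each equation involves only one row of $\Sigma$.

## 3. Covariation Schemes

We recall the setting of Görgen and Leonelli (2020). Fix $\delta\neq0$. For $P,Q\subseteq[n]$, let $\lfloor\delta\mathbf 1_{P,Q}\rfloor^1$ be the symmetric $n\times n$ matrix equal to $\delta$ on $(P\times Q)\cup(Q\times P)$ and to one elsewhere.

A *variation* matrix $\Delta$ multiplies $\sigma_{ij}$ and $\sigma_{ji}$ by $\delta$, and a *covariation* matrix $\tilde\Delta$ adjusts further entries. With $\circ$ denoting the entrywise product, the perturbed matrix is

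$$
\tilde\Sigma=\tilde\Delta\circ\Delta\circ\Sigma .
$$

**Definition 2.** The covariation is called

- *total* when every entry of $\tilde\Delta\circ\Delta$ is $\delta$;
- *partial* when $\tilde\Delta\circ\Delta=\lfloor\delta\mathbf 1_{A\cup C,B\cup C}\rfloor^1$;
- *row-based* when $\tilde\Delta\circ\Delta=\lfloor\delta\mathbf 1_{E,B\cup C}\rfloor^1$ with $E\subseteq A\cup C$;
- *column-based* when $\tilde\Delta\circ\Delta=\lfloor\delta\mathbf 1_{A\cup C,F}\rfloor^1$ with $F\subseteq B\cup C$.

Görgen and Leonelli make the standing assumption that $\tilde\Sigma$ is positive semidefinite. Under it, they call the perturbation *model-preserving* if $\Sigma\in\mathcal A$ implies $\tilde\Sigma\in\mathcal A$. We make the same assumption, and Section 5 shows that it cannot be dropped.

## 4. Model Preservation

We state the theorem for one conditional independence and then extend it to any number of them.

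### 4.1 A Single Conditional Independence Statement

**Theorem 3.** *Suppose that $\tilde\Sigma$ is positive semidefinite and that the covariation is*

- *total or partial;*
- *row-based, with $E\cap C=\emptyset$ or $C\subseteq E$; or*
- *column-based, with $F\cap C=\emptyset$ or $C\subseteq F$.*

*Then*

*(a) $\Sigma\in\mathcal M$ implies $\tilde\Sigma\in\mathcal M$;*

*(b) $\Sigma\in\mathcal A$ implies $\tilde\Sigma\in\mathcal A$.*

The proof is in Appendix A.2. Its idea is that such a row-based covariation multiplies both sides of the $k$-th equation in (1) by $\delta$ when $k\in E$, and leaves the other equations alone. The same $\beta$ therefore solves the new system.

Theorem 3 contains both theorems of Section 4.1 of Görgen and Leonelli (2020, arXiv version). Their first theorem concerns total and partial covariations. Their second allows the following sets, chosen so as to cover the varied entry.

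| Position of $(i,j)$ or $(j,i)$ | Row-based | Column-based |
|---|---|---|
| $A\times B$ | $E\subseteq A$ | $F\subseteq B$ |
| $A\times C$ | $E\subseteq A$ | $F=C$ |
| $C\times B$ | $E=C$ | $F\subseteq B$ |
| $C\times C$ | $E=C$ | $F=C$ |

In all eight cases the set is either disjoint from $C$ or equal to it, so Theorem 3 applies.

The proof also shows what each scheme keeps fixed. A row-based covariation retains the coefficients of the regression of $Y_B$ on $Y_{A\cup C}$. A column-based one retains those of $Y_A$ on $Y_{B\cup C}$. Total and partial covariations retain both.

### 4.2 Several Conditional Independence Statements

Given statements $A_s\perp\!\!\!\perp B_s\mid C_s$ for $s\in[r]$, put $P=\bigcup_s(A_s\cup C_s)$ and $Q=\bigcup_s(B_s\cup C_s)$. The schemes are now those of Definition 2 with $P$ and $Q$ in place of $A\cup C$ and $B\cup C$.

**Proposition 4.** *If the hypotheses of Theorem 3 hold with $P\cap Q$ in place of $C$, then its conclusions hold for each of the $r$ statements.*

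Indeed, the first paragraph of Appendix A.2, read with $P$, $Q$ and $P\cap Q$ in place of $A\cup C$, $B\cup C$ and $C$, gives $\tilde\Sigma_{k,Q}=\delta_k\Sigma_{k,Q}$ for all $k\in P$. This implies equation (2) for every statement, and the rest of that proof uses nothing else about the covariation.

The hypothesis on $E$ says exactly that $(P\cap Q)\times(E\cap Q)\subseteq E\times Q$. Equivalently, making the multiplier symmetric puts no further $\delta$ inside $P\times Q$. This is the condition that Görgen and Leonelli impose for several statements, and the same holds for $F$.

## 5. Illustration

We return to the statement of Example 2 and take the first three variables of the artificial network in Görgen and Leonelli (2020):

$$
\Sigma=\begin{pmatrix}1&2&2\\2&5&5\\2&5&6\end{pmatrix}.
$$

The regression equations are $2=2\beta$ and $5=5\beta$, so $\beta=1$. The row-based covariations with $E=\{1\}$ and $E=\{2\}$ give, respectively,

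$$
\begin{pmatrix}1&2\delta&2\delta\\2\delta&5&5\\2\delta&5&6\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&2&2\\2&5\delta&5\delta\\2&5\delta&6\end{pmatrix}.
$$

In each case one equation has been multiplied by $\delta$, and $\beta=1$ is still a solution.

Both matrices thus become block diagonal in the coordinates $(Y_1,Y_2,Y_3-Y_2)$, with last diagonal entries $1$ and $6-5\delta$. So the first is positive semidefinite exactly when $\delta^2\le5/4$, and the second exactly when $4/5\le\delta\le6/5$. Outside these ranges they are not covariance matrices.

## 6. Discussion

Written out from the definition of conditional independence, the argument of Leonelli (2026) has five steps, of which the first two are cited:

1. Express the conditional covariance as a Schur complement, which is usually done by splitting off a regression residual.
2. Convert the vanishing of its $A\times B$ block into a condition on minors.
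3. Check that the multiplier has rank one on the relevant block.
4. Rewrite the entrywise product as a product with diagonal matrices.
5. Use the invariance of vanishing minors under such products.

Our proof of part (a) keeps the residual from step 1, without inverting a matrix or computing a conditional covariance. It also keeps the index check behind step 3. Steps 2, 4 and 5 are replaced by multiplying an equation by a number. Because nothing is inverted, singular matrices need no extra work, although the criterion in step 2 fails for them by Example 1.

The saving lies in reaching the conclusion about conditional independence. For the polynomial statement (b) taken alone, Leonelli's argument is already very short, and ours is a variant of it that uses a fixed null vector in place of the diagonal factorization.

## References

E. Castillo and U. Kjærulff. Sensitivity analysis in Gaussian Bayesian networks using a symbolic-numerical technique. *Reliability Engineering & System Safety*, 79:139–148, 2003.

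A. P. Dawid. Conditional independence in statistical theory. *Journal of the Royal Statistical Society, Series B*, 41:1–31, 1979.

M. Drton, B. Sturmfels and S. Sullivant. *Lectures on Algebraic Statistics*. Birkhäuser, 2009.

M. A. Gómez-Villegas, P. Main and R. Susi. Sensitivity analysis in Gaussian Bayesian networks using a divergence measure. *Communications in Statistics – Theory and Methods*, 36:523–539, 2007.

C. Görgen and M. Leonelli. Model-preserving sensitivity analysis for families of Gaussian distributions. *Journal of Machine Learning Research*, 21(84):1–32, 2020. Preprint arXiv:1809.10794, 2018.

W. A. Harris, Jr. and T. N. Helvig. Marginal and conditional distributions of singular distributions. *Publications of the Research Institute for Mathematical Sciences*, 1, 1965.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

M. Leonelli. Schur multipliers, vanishing minors and Gaussian conditional independence. arXiv:2611.20982, 2026.

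G. M. Marchetti and N. Wermuth. Matrix representations and independencies in directed acyclic graphs. *Annals of Statistics*, 37:961–978, 2009.

S. Sullivant. Algebraic geometry of Gaussian Bayesian networks. *Advances in Applied Mathematics*, 40:482–513, 2008.

## Appendix A. Proofs

The only property of Gaussian vectors used below is that uncorrelated linear functions of such a vector are independent.

### A.1 Proof of Lemma 1

For a matrix $\beta$, put $R=Y_B-\beta^\top Y_C$. Since $\operatorname{Cov}(Y_k,R)=\Sigma_{k,B}-\Sigma_{k,C}\beta$, the equations (1) hold exactly when $R$ is independent of $Y_{A\cup C}$.

If they hold, then given $Y_{A\cup C}=y$ the vector $Y_B$ is distributed as $\beta^\top y_C+R$. This depends on $y_C$ alone, so $A\perp\!\!\!\perp B\mid C$.

Conversely, suppose $A\perp\!\!\!\perp B\mid C$. Choose $\beta$ so that $\beta^\top Y_C$ is the componentwise orthogonal projection of $Y_B$ onto the linear span of the variables $Y_c$, $c\in C$. Then $R$ is uncorrelated with $Y_C$, hence independent of it. As $R$ is a function of $Y_B$ and $Y_C$, its distribution given $Y_{A\cup C}$ equals its distribution given $Y_C$, which is its unconditional distribution. So $R$ is independent of $Y_{A\cup C}$. ∎

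### A.2 Proof of Theorem 3

Exchanging $A$ and $B$ changes neither $\mathcal M$ nor $\mathcal A$, and turns column-based covariations into row-based ones. A partial covariation is row-based with $E=A\cup C$. So consider a row-based covariation, and let $k\in A\cup C$ and $l\in B\cup C$. By definition, $\sigma_{kl}$ receives the factor $\delta$ exactly when $k\in E$, or when $l\in E$ and $k\in B\cup C$. In the second case $k$ and $l$ both lie in $(A\cup C)\cap(B\cup C)=C$. Then $E$ meets $C$, hence contains it, and again $k\in E$. Therefore

$$
\tilde\Sigma_{k,B\cup C}=\delta_k\,\Sigma_{k,B\cup C}\qquad\text{for all }k\in A\cup C, \tag{2}
$$

where $\delta_k=\delta$ for $k\in E$ and $\delta_k=1$ otherwise. A total covariation satisfies (2) with every $\delta_k=\delta$.

(a) Take $\beta$ from Lemma 1. By (1) and (2), for all $k\in A\cup C$,

$$
\tilde\Sigma_{k,B}=\delta_k\Sigma_{k,B}=\delta_k\Sigma_{k,C}\,\beta=\tilde\Sigma_{k,C}\,\beta .
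$$

Hence $\tilde\Sigma\in\mathcal M$ by Lemma 1.

(b) A minor of $\Sigma_{A\cup C,B\cup C}$ is zero exactly when its square submatrix sends some vector $x\neq0$ to zero. By (2), the corresponding submatrix of $\tilde\Sigma$ sends the same $x$ to zero. Hence $\tilde\Sigma\in\mathcal A$. ∎
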